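\documentclass{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}

\title{An Elementary Stability Proof for the Feedback Control\\ of Axisymmetric Aerial Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the local exponential stability theorem of Pucci, Hamel, Morin and Samson for axisymmetric aerial vehicles subjected to lift and drag. The hypotheses are theirs: a relation between the aerodynamic coefficients, an exponentially stabilizing outer loop, and a force that does not vanish along the reference. One scalar equation is solved explicitly, and Gronwall's inequality then shows that the tracking error, suitably weighted, is halved over each period of a fixed length. No converse Lyapunov theorem, composite Lyapunov function or linearization is needed. The exponential estimate holds for as long as the feedback is defined. The feedback is defined for all time if the reference air velocity grows at most polynomially, and the constants are uniform in the initial time if the reference air velocity and acceleration are bounded. Examples show that these two provisos, left implicit in the original statement, cannot simply be dropped.
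\end{abstract}

\section{Introduction}

Many flight controllers are built from two nested loops. The outer loop requests the acceleration that a fully actuated point mass would need, and the inner loop turns the thrust axis so as to produce it. Hua, Hamel, Morin and Samson \cite{hhms09} developed thrust direction control for vehicles whose aerodynamic force is independent of the attitude. Lift makes the problem harder, because the force to be balanced then changes while the vehicle turns. Pucci, Hamel, Morin and Samson identified a class of axisymmetric bodies for which this dependence can be removed \cite{phms12}. The main theorem of their subsequent paper \cite[Prop.~4]{phms14} converts any smooth exponential stabilizer of the point mass into a local exponential stabilizer of such a vehicle, provided that the force to be balanced does not vanish along the reference.

The proof in \cite{phms14} has four stages. A change of the thrust input turns the vehicle into an equivalent sphere. A Lyapunov function is constructed for the thrust direction. A second one is obtained for the outer loop from a converse theorem \cite[Sec.~4.7]{kh02}. Finally, the two are combined with a sufficiently large weight. Later analyses of nested loops concern other controllers. Leomanni et al.\ \cite{leo24} build a quadrotor controller and a composite Lyapunov function from a given Lyapunov function of the outer loop. Lopez \cite{lop25} shortens the analysis of cascaded geometric control with sliding variables, for a linear position controller. Neither treats the lift model considered here.

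This paper proves the theorem of \cite{phms14}, for the same feedback law and the same class of outer loops, directly from the definition of exponential stability. Projecting the forces orthogonally to the thrust axis makes the change of input unnecessary. The angular error is then obtained in closed form. The main simplification comes last: one application of Gronwall's inequality replaces both the converse theorem and the composite function, and gives explicit constants. We also spell out the conditions on the reference under which the feedback stays defined and the constants are uniform in the initial time.

The ingredients have precedents. The feedback law and the cascade viewpoint are those of \cite{phms14}, and so is the weighted angular error $z$ used below: the attitude Lyapunov function of that paper is $z^2/2$. Closed-form solutions of the direction dynamics with a constant gain appear in Markdahl et al.\ \cite{mhwh17}. Comparing two trajectories over successive intervals of fixed length is a classical device of averaging theory \cite[Ch.~5]{svm07}, and decrease along a sequence of times is the stability criterion of Aeyels and Peuteman \cite{ap99}. Our contribution is the short proof that results from combining these ideas. It invokes no result of the works just cited, only Gronwall's inequality and the basic existence, uniqueness and continuation theorems for differential equations.

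Section~\ref{sec:background} recalls the model, and Section~\ref{sec:symmetric} computes the transverse aerodynamic force. Section~\ref{sec:control} presents the stability results and two examples. The proofs of the two stability estimates are in the appendix.

\section{Notation and background}
\label{sec:background}

Vectors of three-dimensional Euclidean space are written in bold, and are differentiated in an inertial frame. The body frame $(\bm i,\bm j,\bm k)$ is direct and orthonormal. The gravitational acceleration is $\bm g=g\bm k_0$, with $\bm k_0$ the downward unit vector. We write
\[
\Pi\bm u:=\bm u-(\bm u\cdot\bm k)\bm k
\]
for the component of $\bm u$ orthogonal to $\bm k$.

\subsection{Control model}

A vehicle of mass $m$ and velocity $\bm v$ obeys
\begin{equation}
\label{model}
m\dot{\bm v}=m\bm g+\bm F_a-T\bm k,\qquad
\frac{d}{dt}(\bm i,\bm j,\bm k)=\bm\omega\times(\bm i,\bm j,\bm k).
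\end{equation}
The inputs are the thrust $T\in\RR$ and the angular velocity $\bm\omega$. The aerodynamic force $\bm F_a$ depends on the attitude and on the air velocity $\bm v_a:=\bm v-\bm v_w$, where the wind velocity $\bm v_w(t)$ is of class $C^1$.

\subsection{Aerodynamic forces}

Let $\alpha\in[0,\pi]$ be the angle of attack, so that
\[
\bm v_a=|\bm v_a|(\sin\alpha\,\bm n-\cos\alpha\,\bm k)
\]
for a unit vector $\bm n$ orthogonal to $\bm k$. For a body symmetric about its thrust axis, the model of \cite{phms14} is
\begin{equation}
\label{aero}
\bm F_a=k_a|\bm v_a|\bigl(C_L(\alpha)\,(\bm k\times\bm n)\times\bm v_a-C_D(\alpha)\,\bm v_a\bigr).
\end{equation}
Here $k_a>0$ is a constant, $C_L$ and $C_D$ are the lift and drag coefficients, and $C_L(0)=C_L(\pi)=0$ by symmetry.

\section{Symmetric bodies and transverse forces}
\label{sec:symmetric}

The condition imposed in \cite{phms12,phms14} is that $C_D+C_L\cot\alpha$ be equal to a constant $C_{D_0}$. After multiplication by $\sin\alpha$, it reads
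\begin{equation}
\label{cond}
C_D(\alpha)\sin\alpha+C_L(\alpha)\cos\alpha=C_{D_0}\sin\alpha,\qquad 0\le\alpha\le\pi .
\end{equation}
Since $(\bm k\times\bm n)\times\bm v_a=-|\bm v_a|(\cos\alpha\,\bm n+\sin\alpha\,\bm k)$, projecting \eqref{aero} gives
\[
\Pi\bm F_a=-k_a|\bm v_a|^2(C_D\sin\alpha+C_L\cos\alpha)\,\bm n .
\]
As $\Pi\bm v_a=|\bm v_a|\sin\alpha\,\bm n$, we obtain the spherical equivalence of \cite{phms12} in the following form.

\begin{proposition}
\label{prop:transverse}
If \eqref{cond} holds, then $\Pi\bm F_a=\Pi\bm F_p(\bm v_a)$, where $\bm F_p(\bm v_a):=-k_aC_{D_0}|\bm v_a|\bm v_a$.
\end{proposition}

The axial component of $\bm F_a$ never has to be computed, because the thrust will cancel it.

\section{Stability analysis}
\label{sec:control}

\subsection{Thrust direction control}

Let $\bm k_r(t)$ be a unit vector and $\gamma(t)$ a positive scalar, both of class $C^1$. The direction controller of \cite{phms14} is
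\begin{equation}
\label{omega}
\bm\omega=\Bigl(k_1+\frac{\dot\gamma}{\gamma}\Bigr)\bm k\times\bm k_r+\bm k_r\times\dot{\bm k}_r+\lambda\bm k,
\end{equation}
where $k_1$ and $\lambda$ are continuous functions of time and state, and $k_1\ge\kappa$ for a constant $\kappa>0$. Let $\theta\in[0,\pi]$ be the angle between $\bm k$ and $\bm k_r$. For $\theta<\pi$, set
\[
z:=\gamma\tan(\theta/2).
\]

\begin{proposition}
\label{prop:direction}
Along any solution with the input \eqref{omega}, either $\theta\equiv\pi$, or $\theta<\pi$ at all times and $\dot z=-k_1z$. In the second case,
\begin{equation}
\label{zdecay}
z(t)\le e^{-\kappa(t-s)}z(s)\qquad(t\ge s).
\end{equation}
\end{proposition}

See the appendix for the proof. When $\inf\gamma>0$, it follows that $\theta$ decays exponentially from every initial value other than $\pi$, which is \cite[Prop.~3]{phms14}.

\subsection{Velocity and position control}

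Let $\bm v_r(t)$, $t\ge0$, be a reference velocity of class $C^2$, and put
\[
\bm a_r:=\dot{\bm v}_r,\qquad \bm v_{r,a}:=\bm v_r-\bm v_w,\qquad \tilde{\bm v}:=\bm v-\bm v_r .
\]
The error to be regulated is $x:=(\tilde\rho,\tilde{\bm v})$. Its first component $\tilde\rho\in\RR^p$, possibly absent, collects position errors and integral terms and satisfies $\dot{\tilde\rho}=f(x)$. The outer loop is a feedback $\bm\xi(x)$. We take $f$ and $\bm\xi$ of class $C^1$, and write $\Phi:=(f,\bm\xi)$ for the vector field of the fully actuated closed loop. Define
\begin{equation}
\label{defF}
\bm F(t,x):=\bm F_p(\bm v_{r,a}+\tilde{\bm v})+m\bigl(\bm g-\bm a_r-\bm\xi(x)\bigr).
\end{equation}
The feedback of \cite{phms14} consists of \eqref{omega} together with
\begin{equation}
\label{law}
T=\bigl(\bm F_a+m(\bm g-\bm a_r-\bm\xi)\bigr)\cdot\bm k,\qquad
\bm k_r=\frac{\bm F}{|\bm F|},\qquad
\gamma=\sqrt{c_2+|\bm F|^2},
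\end{equation}
where $c_2>0$ is a constant.

With this thrust, \eqref{model} becomes $m\dot{\tilde{\bm v}}=m\bm\xi+\Pi\bigl(\bm F_a+m(\bm g-\bm a_r-\bm\xi)\bigr)$. By Proposition~\ref{prop:transverse}, the last term is $\Pi\bm F$. Since $\sin\theta\le2\tan(\theta/2)$, we arrive at
\begin{equation}
\label{error}
\dot x=\Phi(x)+\frac1m(0,\Pi\bm F),\qquad |\Pi\bm F|=|\bm F|\sin\theta\le2z .
\end{equation}

The function $\bm F$ is $C^1$, and $\dot x$ does not involve $\bm\omega$. Hence \eqref{omega} is a continuous function of $(t,x,\bm k)$ on the open set where $\bm F\ne0$. By a \emph{closed-loop solution} we mean a maximal solution in this set. Its tracking error is measured by
\[
E:=|x|+|\bm k-\bm k_r| .
\]
We can now state the main theorem, \cite[Prop.~4]{phms14}.

\begin{proposition}
\label{prop:main}
Suppose that \eqref{cond} holds, and that
\begin{description}
\item[A1:] the origin is a locally exponentially stable equilibrium of $\dot y=\Phi(y)$;
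\item[A2:] $|\bm F(t,0)|\ge\delta$ for some $\delta>0$ and all $t\ge0$.
\end{description}
Then the feedback \eqref{omega}, \eqref{law} makes $(\tilde\rho,\bm v,\bm k)=(0,\bm v_r,\bm k_r)$ locally exponentially stable, in the following sense. There is a rate $\mu>0$, independent of the reference and the wind, and for each $t_0\ge0$ there are $\eta,C>0$, such that:
\begin{itemize}
\item[(i)] the feedback is defined at time $t_0$ for $|x|\le\eta$, and every closed-loop solution with $E(t_0)\le\eta$ satisfies
\[
E(t)\le Ce^{-\mu(t-t_0)}E(t_0)
\]
for all $t\ge t_0$ in its interval of existence;
\item[(ii)] these solutions exist for all $t\ge t_0$ if $e^{-\mu t}|\bm v_{r,a}(t)|$ is bounded, in particular if $\bm v_{r,a}$ is bounded or grows polynomially;
\item[(iii)] $\eta$ and $C$ can be taken independent of $t_0$ if $\bm v_{r,a}$ and $\bm a_r$ are bounded.
\end{itemize}
\end{proposition}

The proof is in the appendix. A few comments are in order.
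\begin{enumerate}
\item The idea is to wait for a time $\tau$ long enough for the unperturbed outer loop to divide $|x|$ by two, and for the inner loop to divide $z$ by four. During this time, the misalignment moves $x$ by at most a constant $K$ times the initial value of $z$. Therefore $N:=|x|+4Kz$ is halved.
\item The resulting bound \eqref{Ndecay} on $N$ is uniform in $t_0$ for every reference. It is the estimate that the Lyapunov function of \cite{phms14}, which is locally comparable to $N^2$, provides.
\item The statement in \cite{phms14} does not separate (i), (ii) and (iii), and does not mention the size of the reference, although boundedness is assumed in \cite{phms12}. Section~\ref{sec:examples} shows that A1 and A2 alone give neither existence for all time nor uniform constants for $E$.
\end{enumerate}

The non-local convergence result \cite[Prop.~5]{phms14} follows from the same formulas.

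\begin{proposition}
\label{prop:global}
Suppose that \eqref{cond} holds, and that the solutions of $\dot x=\Phi(x)+(0,\bm\varepsilon(t))$ tend to zero whenever $\bm\varepsilon$ tends to zero exponentially. Then $E\to0$ along every closed-loop solution that exists on $[t_0,\infty)$ and has $\theta(t_0)<\pi$.
\end{proposition}

Indeed, $z$ decays exponentially by \eqref{zdecay}, so \eqref{error} gives $x\to0$. Moreover $|\bm k-\bm k_r|=2\sin(\theta/2)\le2z/\sqrt{c_2}$. The value $\theta(t_0)=\pi$ has to be excluded, since $\theta$ then remains equal to $\pi$.

\subsection{Two examples}
\label{sec:examples}

In both examples $\tilde\rho$ is absent, $\bm\xi=-\tilde{\bm v}$, $m=k_aC_{D_0}=1$, and $k_1$ is constant. Thus A1 holds.

First, choose the reference and the wind so that $\bm a_r=(g-1-e^{4t})\bm k_0$ and $\bm v_{r,a}=e^{2t}\bm k_0$. Then $\bm F(t,0)=\bm k_0$, so A2 holds. Start from $\tilde{\bm v}(0)=\epsilon\bm k_0$ and $\bm k(0)=\bm k_r(0)$, with $0<\epsilon\le1/2$. By \eqref{zdecay} and \eqref{error}, $z\equiv0$ and $\tilde{\bm v}=\epsilon e^{-t}\bm k_0$. Hence
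\[
\bm F=(1-2\epsilon e^{t}+\epsilon e^{-t}-\epsilon^2e^{-2t})\,\bm k_0 .
\]
This vanishes in finite time, however small $\epsilon$ is, and the feedback then ceases to be defined. Some restriction on growth is therefore needed in (ii).

Second, take $\bm v_{r,a}=0$ and $\bm a_r=-h(t)\bm k_0$, where $h\ge0$ is smooth, with $h(2n)=n$ and $h(2n+1)=0$ for $n=0,1,2,\dots$ Then $\bm F(t,0)=(g+h)\bm k_0$, so A2 holds. Start at $t_0=2n$ with $x=0$, and let $\theta(t_0)$ decrease to zero. By (i) and (ii), $x(t_0+1)\to0$. The equation $\dot z=-k_1z$ then gives
\[
\frac{\theta(t_0+1)}{\theta(t_0)}\longrightarrow e^{-k_1}\sqrt{\frac{c_2+(g+n)^2}{c_2+g^2}} .
\]
This is unbounded in $n$, so the bound on $\bm a_r$ cannot be omitted from (iii).

\section{Conclusion and perspectives}

The stability theorem of \cite{phms14} has been reduced to a projection, a scalar differential equation and a halving argument. The last of these uses only a Lipschitz constant of the outer loop and a time in which this loop halves its error. It can thus be applied without knowing a Lyapunov function for the outer loop. The result remains local, because $\bm F$ may vanish away from the reference. How best to modify the feedback near such points is a design question that we have not addressed.

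\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:direction}}

Put $c:=\bm k\cdot\bm k_r=\cos\theta$ and $\ell:=k_1+\dot\gamma/\gamma$. Since $\bm k_r$ is a unit vector, $(\bm k_r\times\dot{\bm k}_r)\cdot(\bm k\times\bm k_r)=-\bm k\cdot\dot{\bm k}_r$. Therefore
\[
\dot c=\bm\omega\cdot(\bm k\times\bm k_r)+\bm k\cdot\dot{\bm k}_r=\ell\,(1-c^2).
\]
Along the given solution, $\ell$ is a continuous function of time, so this scalar equation has unique solutions. Those in $[-1,1]$ are $c\equiv-1$, $c\equiv1$, and $c=\tanh A$ with $\dot A=\ell$. In the first case $\theta\equiv\pi$, and in the second $z\equiv0$. In the third, $z=\gamma\sqrt{(1-c)/(1+c)}=\gamma e^{-A}$, whence $\dot z=-k_1z$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:main}}

\paragraph{The halving argument.}
By A1, there are $R,\sigma>0$ and $M\ge2$ such that the solutions of $\dot y=\Phi(y)$ with $|y(0)|\le R$ satisfy $|y(t)|\le Me^{-\sigma t}|y(0)|$ for $t\ge0$. Let $L$ be a Lipschitz constant of $\Phi$ on the ball $B:=\{|x|\le R\}$. Choose $\tau>0$ with $Me^{-\sigma\tau}\le1/2$ and $e^{-\kappa\tau}\le1/4$, and set
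\[
K:=\frac{2\tau}{m}e^{L\tau},\qquad N:=|x|+4Kz,\qquad \mu:=\frac{\ln2}{\tau}.
\]

Consider a closed-loop solution with $\theta<\pi$. All times below are taken in its interval of existence. Suppose that $MN(s)<R$, and let $y$ solve $\dot y=\Phi(y)$ with $y(s)=x(s)$. Then $y$ stays in $B$. For $t\in[s,s+\tau]$, and as long as $x$ stays in $B$, \eqref{zdecay} and \eqref{error} give
\[
|x(t)-y(t)|\le\frac{2\tau}{m}z(s)+L\int_s^t|x-y| .
\]
By Gronwall's inequality, $|x(t)-y(t)|\le Kz(s)$, and so
\begin{equation}
\label{window}
|x(t)|\le Me^{-\sigma(t-s)}|x(s)|+Kz(s).
\end{equation}
The right-hand side is at most $MN(s)<R$. Hence $x$ cannot reach the boundary of $B$, and \eqref{window} holds throughout $[s,s+\tau]$. Adding $4K$ times \eqref{zdecay}, we get
\[
N(t)\le MN(s)\quad\text{on }[s,s+\tau],\qquad
N(s+\tau)\le\tfrac12|x(s)|+2Kz(s)=\tfrac12N(s).
\]
Applying this at $s=t_0,\ t_0+\tau,\ t_0+2\tau,\dots$ shows that, if $MN(t_0)<R$, then $x$ stays in $B$ and
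\begin{equation}
\label{Ndecay}
N(t)\le2Me^{-\mu(t-t_0)}N(t_0)\qquad(t\ge t_0).
\end{equation}

\paragraph{From $N$ to $E$.}
We have $|\bm k-\bm k_r|=2\sin(\theta/2)\le2z/\sqrt{c_2}$. Conversely, $\tan(\theta/2)\le|\bm k-\bm k_r|$ when $|\bm k-\bm k_r|\le1$. Let $\Gamma$ be the maximum of $\gamma$ over $x\in B$ at time $t_0$. If $E(t_0)\le\min(1,R)$, then
\[
E(t)\le\Bigl(1+\frac1{2K\sqrt{c_2}}\Bigr)N(t),\qquad N(t_0)\le(1+4K\Gamma)E(t_0).
\]
With \eqref{Ndecay}, this gives the estimate in (i) for small $\eta$.

\paragraph{The feedback stays defined.}
Since $\bm\xi(0)=0$, it follows from \eqref{defF} and A2 that, for $x\in B$,
\[
|\bm F(t,x)|\ge\delta-\bigl(k_a|C_{D_0}|(2|\bm v_{r,a}(t)|+R)+mL\bigr)|x| .
\]
At $t=t_0$ this is positive for small $|x|$, which completes (i). Under the condition in (ii), insert $|x(t)|\le C\eta e^{-\mu(t-t_0)}$ and decrease $\eta$ to obtain $|\bm F|\ge\delta/2$ along the solution. On bounded time intervals the solution then remains in a compact subset of $\{\bm F\ne0\}$, so it exists for all $t\ge t_0$. Finally, the choices of $\eta$ and $C$ depend on $t_0$ only through upper bounds for $\Gamma$ and for $e^{-\mu(t-t_0)}|\bm v_{r,a}(t)|$, $t\ge t_0$. These bounds are uniform when $\bm v_{r,a}$ and $\bm a_r$ are bounded, which proves (iii). \hfill$\square$

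\begin{thebibliography}{9}

\bibitem{hhms09}
M.-D. Hua, T. Hamel, P. Morin, C. Samson, A control approach for thrust-propelled underactuated vehicles and its application to VTOL drones, IEEE Transactions on Automatic Control 54 (2009) 1837--1853.

\bibitem{phms12}
D. Pucci, T. Hamel, P. Morin, C. Samson, Modeling for control of symmetric aerial vehicles subjected to aerodynamic forces, arXiv:1212.1629 (2012).

\bibitem{phms14}
D. Pucci, T. Hamel, P. Morin, C. Samson, Nonlinear feedback control of axisymmetric aerial vehicles, arXiv:1403.5290 (2014).

\bibitem{kh02}
H. K. Khalil, Nonlinear Systems, 3rd edition, Prentice Hall, 2002.

\bibitem{leo24}
M. Leomanni, A. Dionigi, F. Ferrante, P. Valigi, G. Costante, Almost global trajectory tracking for quadrotors using thrust direction control on $\mathcal S^2$, arXiv:2409.05702 (2024).

\bibitem{lop25}
B. T. Lopez, New insights into cascaded geometric flight control: from performance guarantees to practical pitfalls, arXiv:2512.24377.

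\bibitem{mhwh17}
J. Markdahl, J. Hoppe, L. Wang, X. Hu, A geodesic feedback law to decouple the full and reduced attitude, arXiv:1702.05646 (2017).

\bibitem{svm07}
J. A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd edition, Springer, 2007.

\bibitem{ap99}
D. Aeyels, J. Peuteman, On exponential stability of nonlinear time-varying differential equations, Automatica 35 (1999) 1091--1100.

\end{thebibliography}

\end{document}
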